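\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\WCR}{\mathcal{WCR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Contextual Inverse Optimization:\\ Gaussian Width and Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the online inverse optimization problem of Besbes, Fonseca and Lobel. A decision-maker knows that a cost vector belongs to a set $C_0\subset\R^d$ and learns about it only by watching an expert act optimally. Their regret bound of $\mathcal O(d^4\ln T)$ has since been lowered to $\mathcal O(\sqrt d)$, and then to the order of a subexponential width of $C_0$. We show that the regret is governed by the smaller Gaussian width $w$ of $C_0$. We give a policy with regret $\mathcal O\bigl(w\sqrt{\ln(ed/w^2)}\bigr)$ for every horizon, which runs in polynomial time given a projection oracle. This rate is the best possible for every $d\ge3$ and $1\le w\le\sqrt d$. We also prove that on every convex knowledge set all policies incur regret $\Omega(w/\ln d)$, so ours is optimal on each such set up to a factor $\mathcal O(\ln^{3/2}d)$. The gain over earlier bounds can be polynomial: when the cost is an $m\times m$ matrix of bounded rank, the guarantee drops from order $m$ to order $\sqrt{m\ln m}$.
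\end{abstract}

\section{Introduction}\label{sec:intro}

A learning system is often able to observe good decisions without ever observing their value. A program that assists a dispatcher, for example, may propose a schedule and later see the schedule that the dispatcher preferred. It is not told the cost of either one. Such a system rarely starts from nothing. It may have a record of past decisions, or know that costs depend on a few latent factors. This paper asks how much that prior knowledge is worth.

We use the model of \citet{BFL}. In each of $T$ periods, a decision-maker faces an optimization problem whose objective is linear in an unknown unit vector $c^\star\in\R^d$. The decision-maker acts and then sees an optimal action. Prior knowledge is a set $C_0$ that contains $c^\star$, and regret is the total suboptimality of the chosen actions. The main result of \citet[Theorem 4]{BFL} is a polynomial-time policy with regret $\mathcal O(d^4\ln T)$ for every $C_0$. When $C_0$ is the whole sphere, the minimax regret is now known to be $\Theta(\sqrt d)$ \citep{SakaueA,Gupta}. For general $C_0$, the best bound we know of is that of \citet{SakaueB}. We show that it can exceed the minimax regret by a power of $d$, and we identify the correct order, up to logarithms, for all convex knowledge sets.

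\subsection{Main contributions}

Our results are stated in terms of the Gaussian width $w=w(C_0)=\E\max_{c\in C_0}\ip Gc$, where $G$ is a standard Gaussian vector. It never exceeds $\sqrt d$.

We begin with two impossibility results. Theorem~\ref{thm:lower} shows that on \emph{every} convex knowledge set, every policy incurs regret $\Omega(w/\ln d)$ within $\mathcal O(d\ln d)$ periods. This covers all knowledge sets generated by offline data. Theorem~\ref{thm:tournament} shows that for each width between $1$ and $\sqrt d$, some convex knowledge set forces regret $\Omega\bigl(w\sqrt{\ln(ed/w^2)}\bigr)$.

Our main result, Theorem~\ref{thm:main}, is a policy called \texttt{PerturbedCenters} whose regret, for every $C_0$ and $T$, is
\begin{equation}\label{eq:headline}
\mathcal O\Bigl(w\sqrt{\ln(ed/w^2)}\Bigr).
\end{equation}
This is always $\mathcal O(\sqrt d)$, and it matches Theorem~\ref{thm:tournament}. On each convex knowledge set, the policy is within a factor $\mathcal O(\ln^{3/2}d)$ of the lower bound of Theorem~\ref{thm:lower}. It keeps a concave score for each candidate cost, and acts on the average maximizer of the score under Gaussian perturbations. The key step is to show that a suitable update through this average credits every consistent cost vector with its unobserved regret, while barely raising the expected maximum.

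For comparison, \citet{SakaueB} obtains regret $\mathcal O(\omega(K))$ for a compact convex $K\supseteq C_0$, where
\begin{equation}\label{eq:omega}
\omega(K)=\sup\Bigl\{\E\max_{c\in K}\ip Yc:\ \E Y=0,\ \ \E e^{|\ip vY|}\le2\ \text{ whenever }\|v\|\le1\Bigr\}.
\end{equation}
Taking $Y=G/2$ gives $w(K)\le2\omega(K)$, and the two widths can be far apart. For $m\times m$ cost matrices of rank at most $r$, both $\omega$ and $\sqrt d$ are of order $m$, whatever the rank. Our bound is $\mathcal O\bigl(\sqrt{rm\ln(em/r)}\bigr)$, and $\Omega(\sqrt{rm})$ is necessary (Proposition~\ref{prop:rank}).

The improvement has limits. On the whole sphere we only recover the known optimal order, with a worse constant and running time. On some sets, $\omega$ is smaller than our bound by a factor of up to $\mathcal O(\sqrt{\ln d})$. Since $C_0$ is known in advance, one can run whichever of the two policies has the better guarantee.

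\medskip\noindent\textbf{Structure of the paper.} After reviewing earlier work, we state the model in Section~\ref{sec:model} and the lower bounds in Section~\ref{sec:width}. Sections~\ref{sec:initial} and~\ref{sec:general} build the policy, and Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app:example} treats low-rank costs, and Appendix~\ref{app:proofs} contains the proofs.

\subsection{Related Literature}

The online problem goes back to \citet{Barmann}, who obtained regret $\mathcal O(\sqrt T)$. Logarithmic bounds are due to \citet{BFL} and \citet{Gollapudi}. The latter proved both $\mathcal O(d\ln T)$ and $\exp(\mathcal O(d\ln d))$, using the cutting-plane reduction that we also use. \citet{STBO} reached $\mathcal O(d\ln T)$ with the online Newton step, and \citet{Cai} reached $\mathcal O(d)$ efficiently. The optimal order $\sqrt d$ was attained by \citet{SakaueA}, in polynomial time by \citet{Gupta}, and with $\mathcal O(d^2)$ work per period by \citet{Zhou}. \citet{Oki} and \citet{Kitaoka} obtain finite regret under assumptions on the action sets. We leave the action sets unrestricted.

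The closest work to ours is \citet{SakaueB}, where the bound $\mathcal O(\omega(K))$ follows from a small-loss theorem for online convex optimization. That theorem is shown there to be optimal on $\ell_p$ balls, ellipsoids, boxes and the simplex, where $\omega$ has order $\ln d$. Our lower bound applies to all convex knowledge sets, and our upper bound shows that $\omega$ is not the right quantity in general.

We borrow one mechanism from this literature. To remove the dependence on $T$, we add curvature to the objective and withdraw it when the iterate has moved far enough. This idea, together with the separate treatment of the terms that are never withdrawn, is due to \citet{Gupta}. Withdrawing a term by replacing it with its tangent follows \citet{SakaueB}, and the potential $\tr H^{-1/2}$ comes from \citet{Cai}.

Gaussian perturbation of a leader is a standard device in online learning \citep{KV,Abernethy}. Our center is also a relative of the Steiner point, which was paired with the mean width in convex body chasing \citep{Bubeck,Sellke} and more recently in convex optimization \citep{MRG,Loginov}. Those analyses bound the movement of the center, whereas we must bound losses that are never observed. Finally, Theorem~\ref{thm:lower} uses the $K$-convexity inequality much as it is used to compare mean width with volume in convex geometry \citep{Pisier}.

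\section{Problem formulation}\label{sec:model}

Let $d\ge2$. The \emph{initial knowledge set} $C_0$ is a closed subset of the unit sphere of $\R^d$ that contains $c^\star$. To avoid a trivial case, we assume it has at least two points. In period $t$, nature presents a compact set $\mathcal X_t\subset\R^n$ of diameter at most $1$ and a $1$-Lipschitz context function $f_t:\R^n\to\R^d$. The decision-maker picks $x_t^\pi\in\mathcal X_t$ and then observes some $x_t^\star\in\argmin_{x\in\mathcal X_t}\ip{f_t(x)}{c^\star}$. Put
\[
\delta_t=f_t(x_t^\pi)-f_t(x_t^\star),\qquad\text{so that }\|\delta_t\|\le1 .
\]
The worst-case regret of a non-anticipating policy $\pi$ is
\[
\WCR_T^\pi(C_0)=\sup\ \sum_{t=1}^T\ip{\delta_t}{c^\star}.
\]
The supremum is over $c^\star\in C_0$, the instances $(\mathcal X_t,f_t)$, and the expert's choices among optimal actions. For a randomized policy, the sum is replaced by its expectation. Our lower bounds allow randomized policies and use $n=d$, two actions per period, and the identity as context function. All constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are universal. We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$.

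Our policy is a \emph{proxy policy} in the sense of \citet{BFL}. Before seeing the instance it selects a vector $c_t$, and it then minimizes $\ip{f_t(x)}{c_t}$ over $\mathcal X_t$. If $c_t=0$, any unit vector may be used instead. In both cases $\ip{\delta_t}{c_t}\le0\le\ip{\delta_t}{c^\star}$, and therefore
\begin{equation}\label{eq:cut}
0\le\ip{\delta_t}{c^\star}\le r_t(c^\star),\qquad\text{where } r_t(c)=\ip{\delta_t}{c-c_t}.
\end{equation}
It is thus enough to bound $\sum_t r_t(c^\star)$.

\section{The Gaussian Width and the Limits of Learning}\label{sec:width}

\citet{BFL} show that the regret of a single decision is governed by the angle of the narrowest revolution cone around the knowledge set. Over many periods, the number of directions in which the set extends also matters.

\begin{definition}[Gaussian width]
The Gaussian width of a nonempty compact set $K\subset\R^d$ is $w(K)=\E\max_{c\in K}\ip Gc$, where $G\sim N(0,I_d)$.
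\end{definition}

The width is unchanged by translation and by taking the convex hull. Comparing $K$ with a pair of its points and with a ball around one of them gives
\begin{equation}\label{eq:wdiam}
\diam(K)/\sqrt{2\pi}\le w(K)\le\diam(K)\sqrt d .
\end{equation}

We call $C_0$ \emph{convex} if it is the intersection of the unit sphere with a closed convex cone. Each observed optimal action imposes homogeneous linear inequalities on $c^\star$. The set of costs consistent with an offline data set is therefore convex.

\begin{theorem}[Lower bound for every convex knowledge set]\label{thm:lower}
There is a universal constant $A$ such that, for every convex $C_0$, every $T\ge Ad\ln d$ and every policy $\pi$,
\[
\WCR_T^\pi(C_0)=\Omega\bigl(w(C_0)/\ln d\bigr).
\]
\end{theorem}

The proof finds an orthonormal basis and a prior under which the coordinates remain uncertain, on average, after the earlier ones have been approximately revealed. Nature then asks about the coordinates in turn.

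The next result shows that the width alone cannot be an upper bound. Nature hides one expensive item among many and compares the items in a knockout tournament. The expensive item plays in every round, and the decision-maker cannot identify it before the final.

\begin{theorem}[Insufficiency of the width alone]\label{thm:tournament}
Let $d\ge3$, $1\le W\le\sqrt d$ and $T\ge d$. There is a convex $C_0$ with $w(C_0)\le W$ such that every policy $\pi$ has
\[
\WCR_T^\pi(C_0)=\Omega\Bigl(W\sqrt{\ln(ed/W^2)}\Bigr).
\]
\end{theorem}

\section{The Policy: Initial Analysis and Intuition}\label{sec:initial}

Fix a compact convex set $K\supseteq C_0$ and numbers $W,\Delta$ with
\begin{equation}\label{eq:inputs}
W\ge w(K),\qquad \Delta\ge\diam(K),\qquad \Delta/3\le W\le\Delta\sqrt d .
\end{equation}
By Eq.~\eqref{eq:wdiam}, the exact width and diameter qualify. The function $r_t$ involves only a difference of two points of $K$. Replacing $K$ by $(K-a)/\Delta$ for some $a\in K$ therefore divides both $r_t$ and $W$ by $\Delta$. Until the statement of Theorem~\ref{thm:main} we work in these coordinates, so that
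\[
0\in K,\qquad \diam(K)\le1,\qquad 1/3\le W\le\sqrt d .
\]
Each $c_t$ is mapped back to the original coordinates before it is used as a proxy cost.

\subsection{The Perturbed Center}

Set $\lambda=W$. A \emph{score} is a continuous $\lambda$-strongly concave function $F:K\to\R$. For $z\in\R^d$, let
\[
V_F(z)=\max_{c\in K}\ \{\ip zc+F(c)\},
\]
and let $y_F(z)$ be the maximizer. The function $V_F$ is convex, and its gradient $y_F$ is $(1/\lambda)$-Lipschitz.

\begin{definition}[Perturbed center]
Let $Z\sim N(0,\sigma^2I_d)$. The perturbed center of a score $F$ is $\bar c(F)=\E\,y_F(Z)\in K$, and its potential is $\E V_F(Z)$.
\end{definition}

\subsection{Soft Cuts}

After period $t$, we would like to lower the score of the vectors with $r_t(c)<0$, which are inconsistent with the feedback. We would also like to raise the score of the others in proportion to $r_t(c)$, so that the score of $c^\star$ records the regret. Adding $\chi(r_t(c))$ does both, where
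\[
\chi(r)=\min\{2r,8r\}.
\]
We call this update a \emph{soft cut}. If it passes through the perturbed center, the positive and negative parts of $r_t(y_F(Z))$ have equal means, so to first order the potential falls. However, the maximizers also move. The next lemma shows that this effect is negligible when $\sigma$ is large.

\begin{lemma}[Soft cut on a line]\label{lem:line}
Let $h:\R\to\R$ be convex with an $L$-Lipschitz derivative, and let $z\sim N(0,\sigma^2)$ with $\sigma\ge400$. Then
\[
\E\min\{h(z+2),h(z+8)\}\le\E h(z)+4\,\E h'(z)+Le^{-\sigma^2/2000}.
\]
\end{lemma}

The coefficient $4$ does not depend on $h$. We can therefore apply the lemma on every line parallel to $\delta_t$, and the linear terms cancel on average.

\begin{lemma}[Soft cut through the center]\label{lem:soft}
Let $F$ be a score, $\sigma\ge400$, $\|\delta\|\le1$ and $F^+(c)=F(c)+\chi(\ip\delta{c-\bar c(F)})$. Then
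\[
\E V_{F^+}(Z)\le\E V_F(Z)+e^{-\sigma^2/2000}/\lambda .
\]
\end{lemma}

This already yields a policy. Start from $F_1(c)=-\lambda\|c\|^2/2$, use $c_t=\bar c(F_t)$, and put $F_{t+1}=F_t+\chi\circ r_t$. The initial potential is at most $\sigma W$, and the final potential is at least $F_{T+1}(c^\star)$. Hence
\[
2\sum_{t=1}^Tr_t(c^\star)\le\sigma W+\lambda/2+Te^{-\sigma^2/2000}/\lambda .
\]
With $\sigma=400\sqrt{\ln(eT)}$, the regret is $\mathcal O\bigl(W\sqrt{\ln(eT)}\bigr)$. It remains to stop the small errors of Lemma~\ref{lem:soft} from accumulating, and to make the center computable.

\section{The Policy: General Case}\label{sec:general}

From now on we use the parameters
\begin{equation}\label{eq:params}
\sigma=400\sqrt{\ln(ed/W^2)},\quad \epsilon=\frac{W^3}{d^2},\quad \theta=\frac\epsilon T,\quad \eta=\frac{\theta^2}{400},\quad \eta_0=\frac{\theta\eta^2}{2T}.
\end{equation}
The error in Lemma~\ref{lem:soft} is then at most $\epsilon$, and $1/(27d^2)\le\epsilon\le\min\{1,W\}$. The last three parameters are numerical tolerances.

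\medskip\noindent\textbf{Working with a Sample.} We replace $Z$ by a sample $z_1,\dots,z_N$ that is drawn once. The algorithm cuts with
\[
\phi(r)=\chi(r)-r=\min\{r,7r\},
\]
and keeps the remaining $r$ in reserve. Let $\mathfrak F$ be the family of scores
\[
F(c)=-\frac\lambda2\|c\|^2+\sum_{s=1}^T\phi(\ip{\delta_s}{c-c_s})-\ip xc,\qquad \|\delta_s\|\le1,\quad c_s\in K,\quad \|x\|\le T .
\]

\begin{definition}[Representative sample]\label{def:rep}
The vectors $z_1,\dots,z_N$ are representative if the following hold.
\begin{enumerate}
\item[(a)] $\avg\max_{c,c'\in K}\ip{z_i}{c-c'}\le3\sigma W$ and $\avg\|z_i\|^2\le4\sigma^2d$.
\item[(b)] For all $F\in\mathfrak F$ and $\|\delta\|\le1$, with $\hat c=\avg y_F(z_i)$ and $F^+(c)=F(c)+\chi(\ip\delta{c-\hat c})$,
\[
\avg\bigl(V_{F^+}(z_i)-V_F(z_i)\bigr)\le2\epsilon .
\]
\end{enumerate}
\end{definition}

\begin{lemma}[Sample size]\label{lem:sample}
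Let $\beta\in(0,1)$. For some $N=\mathcal O\bigl(d^5(dT\ln(dT)+\ln(1/\beta))\bigr)$, a sample of $N$ independent $N(0,\sigma^2I_d)$ vectors is representative with probability at least $1-\beta$.
\end{lemma}

We fix a representative sample. Everything below is deterministic and holds even if nature knows the sample. A \emph{profile} is a tuple $y=(y^1,\dots,y^N)\in K^N$, and $\bar y$ denotes its average. In period $t$, the algorithm holds an approximate maximizer $y_t$ of the concave function
\begin{equation}\label{eq:J}
J_t(y)=\avg\Bigl[\ip{z_i}{y^i}-\frac\lambda2\|y^i\|^2+\sum_{s<t}\phi(r_s(y^i))\Bigr]-\sum_{s<t}p_s(\bar y).
\end{equation}
Here the $p_s$ are convex penalties, described next, in the form they have at the start of period $t$.

\medskip\noindent\textbf{Anchors.} Each period receives a \emph{charge} $\ell_t$, equal to the rise of the objective plus the move of the center along $\delta_t$. If $\ell_t\le\theta$, we set $p_t=0$. Otherwise we create the \emph{anchor}
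\begin{equation}\label{eq:anchor}
p_t(c)=q_{\ell_t}\bigl(\ip{\delta_t}{c-c_{t+1}}\bigr),\qquad
q_\ell(u)=\begin{cases}u^2/(16\ell)&\text{if }|u|\le4\ell,\\ |u|/2-\ell&\text{otherwise.}\end{cases}
\end{equation}
An anchor is \emph{active} until the center first leaves its quadratic region. It is then \emph{released}: we replace it permanently by its tangent affine function at the current center. Anchors act only on the average $\bar y$. Their tangents therefore shift all $N$ perturbations by the same vector, which keeps Definition~\ref{def:rep}(b) applicable.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1:} \texttt{PerturbedCenters}\\[2pt]
\textbf{Input:} $K$, $W$, $T$ and the sample $z_1,\dots,z_N$.\\
Find $y_1$ that maximizes $J_1$ over $K^N$ to within $\eta_0$, and set $c_1=\bar y_1$. For $t=1,\dots,T$:
\begin{enumerate}
\item Act with proxy cost $c_t$. Observe $x_t^\star$ and form $\delta_t$ and $r_t$.
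\item Let $J_t^+(y)=J_t(y)+\avg\phi(r_t(y^i))$. Find $y_{t+1}$ that maximizes $J_t^+$ over $K^N$ to within $\eta_0$. Set
\[
c_{t+1}=\bar y_{t+1},\qquad \xi_t=r_t(c_{t+1}),\qquad \ell_t=J_t^+(y_{t+1})-J_t(y_t)+\xi_t .
\]
\item Release each active anchor $s$ with $|\ip{\delta_s}{c_{t+1}-c_{s+1}}|>4\ell_s$, replacing $p_s$ by its tangent at $c_{t+1}$.
\item If $\ell_t>\theta$, create the anchor $p_t$ of Eq.~\eqref{eq:anchor}. Otherwise set $p_t=0$.
\end{enumerate}
\end{minipage}}
\end{center}

Steps 3 and 4 change neither the value nor the gradient of the total penalty at $c_{t+1}$. In particular,
\begin{equation}\label{eq:increment}
J_{t+1}(y_{t+1})-J_t(y_t)=\ell_t-\xi_t .
\end{equation}
Let $\bar J_t$ be obtained from $J_t$ by replacing every penalty with its tangent at $c_t$. The profile is nearly optimal even for this larger function.

\begin{lemma}[Near-optimality of the profile]\label{lem:near}
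For every $t\le T+1$ and $y\in K^N$, we have $J_t(y)\le\bar J_t(y)\le J_t(y_t)+\eta$.
\end{lemma}

\noindent\textbf{Paying the Charges.} The soft-cut inequality makes each charge small.

\begin{lemma}[Charge of one period]\label{lem:charge}
In every period, $\ell_t\le4\epsilon$.
\end{lemma}

A released anchor has the form $\pm u/2-\ell_t$, and its constant term repays the charge. The anchors that are never released add curvature for the rest of the horizon, which forces their charges to shrink.

\begin{lemma}[Surviving anchors]\label{lem:survive}
Let $\mathcal S$ be the set of anchors still active after period $T$. Then $\sum_{t\in\mathcal S}\ell_t\le374\,W$.
\end{lemma}

\noindent\textbf{The Regret Bound.} We now return to the original coordinates and state the main result.

\begin{theorem}[Regret in terms of the Gaussian width]\label{thm:main}
Let $C_0$ be any knowledge set, let $K\supseteq C_0$ be compact and convex, and let $W,\Delta$ satisfy Eq.~\eqref{eq:inputs}. For every $T$, the \emph{\texttt{PerturbedCenters}} policy $\pi$ with a representative sample satisfies
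\[
\WCR_T^\pi(C_0)\le3200\,W\sqrt{\ln\bigl(ed\Delta^2/W^2\bigr)} .
\]
The policy solves one forward problem per period. Apart from that, it uses a number of arithmetic operations and Euclidean projections onto $K$ that is polynomial in $d$, $T$ and $N$.
\end{theorem}

Taking $K=\conv C_0$, $W=w(C_0)$ and $\Delta=\diam(C_0)\le2$ gives Eq.~\eqref{eq:headline}. Representative samples exist by Lemma~\ref{lem:sample}, so a deterministic policy attains the bound. To obtain one in polynomial time, draw it at random with $\beta=1/T$. Since $r_t(c^\star)\le\Delta$, the event of failure adds at most $\Delta\le3W$ to the expected regret.

This choice of $K$, $W$ and $\Delta$, together with Theorem~\ref{thm:lower}, gives part (i) below. The choice $\Delta=2$, together with Theorem~\ref{thm:tournament}, gives part (ii).

\begin{corollary}[Minimax regret]\label{cor:minimax}
\emph{(i)} For every convex $C_0$ and $T\ge Ad\ln d$,
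\[
\Omega\Bigl(\frac{w(C_0)}{\ln d}\Bigr)\le\inf_\pi\WCR_T^\pi(C_0)\le\mathcal O\Bigl(w(C_0)\sqrt{\ln d}\Bigr).
\]
\emph{(ii)} For $T\ge d\ge3$ and $1\le W\le\sqrt d$,
\[
\sup_{C_0:\,w(C_0)\le W}\ \inf_\pi\WCR_T^\pi(C_0)=\Theta\Bigl(W\sqrt{\ln(ed/W^2)}\Bigr).
\]
\end{corollary}

\paragraph{Remark on the regret analysis.} Let $B$ denote the bound in Theorem~\ref{thm:main}. The proof establishes, for arbitrary vectors $\delta_t$ of norm at most one, that
\begin{equation}\label{eq:robust}
\sum_{t=1}^Tr_t(c)_+\le B+15\sum_{t=1}^Tr_t(c)_-\qquad\text{for all }c\in K .
\end{equation}
This has two further consequences. First, suppose the observed actions are not optimal, and let $D_T$ be their total suboptimality. Then $\sum_tr_t(c^\star)_-\le D_T$, so the regret against the optimal actions is at most $B+16D_T$. Second, with an optimal expert, $c^\star$ need not lie in $K$. If $c^\star/\gamma\in K$ for some unknown $\gamma>0$, then Eqs.~\eqref{eq:cut} and~\eqref{eq:robust} apply to $c^\star/\gamma$, and the regret is at most $\gamma B$.

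\section{Conclusion and further directions}\label{sec:conclusion}

Up to logarithmic factors in the dimension, the long-run cost of not knowing $c^\star$ within a convex knowledge set is the Gaussian width of that set. In particular, the width measures how useful an offline data set is for later online decisions.

Several questions remain. The factor $\sqrt{\ln d}$ in Corollary~\ref{cor:minimax}(i) is necessary, but we do not know whether the factor $\ln d$ is. A formula for the minimax regret of every set up to a constant is also open. Finally, our constants and the degree of our running time are large, and a practical policy with the same guarantee would be of interest.

\appendix

\section{An example: low-rank costs}\label{app:example}

Suppose that action $x\in\R^m$ in state $v_t\in\R^m$, with $\|v_t\|\le1$, costs $x^\top c^\star v_t$ for an unknown $m\times m$ matrix $c^\star$. The scheduling model discussed in \citet[Appendix A]{BFL} has this form. It corresponds to $d=m^2$ and $f_t(x)=xv_t^\top$. If actions and states interact through $r$ latent factors, then $c^\star$ has rank at most $r$. The upper bound below holds for all context functions, bilinear or not.

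\begin{proposition}[Low-rank costs]\label{prop:rank}
Let $1\le r\le m$, and let $C_0$ be the set of $m\times m$ matrices with Frobenius norm one and rank at most $r$.
\begin{enumerate}
\item[(i)] \emph{\texttt{PerturbedCenters}} has regret $\mathcal O\bigl(\sqrt{rm\ln(em/r)}\bigr)$ for every $T$.
\item[(ii)] For $T\ge rm$, every policy has regret at least $\sqrt{rm}/2$.
\item[(iii)] Every compact convex $K\supseteq C_0$ has $\omega(K)\ge m/(2\pi)$.
\end{enumerate}
\end{proposition}

The rank need not be known. Take $K$ to be the unit ball of the nuclear norm $\|\cdot\|_*$. By the remark that ends Section~\ref{sec:general}, the regret is $\mathcal O\bigl(\|c^\star\|_*\sqrt{m\ln m}\bigr)$ for every $c^\star$, and $\|c^\star\|_*\le\sqrt{\operatorname{rank}c^\star}$.

\section{Proofs}\label{app:proofs}

We use the following classical results.

\begin{itemize}
\item \emph{$K$-convexity} \citep[Theorem 2.5, combined with John's theorem]{Pisier}. Let $\|\cdot\|_D$ be a norm on a Euclidean space of dimension at most $d$, and let $G$ be standard Gaussian on that space. For a square-integrable map $y$ of the space into itself, put $\Lambda=\E[y(G)G^\top]$. Then $\E\|\Lambda G\|_D^2\le\kappa^2\,\E\|y(G)\|_D^2$, where $\kappa$ is a universal constant times $\ln d$.
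\item \emph{Gaussian estimates} \citep[Chapters 5 and 7]{Vershynin}. A $1$-Lipschitz image of a set has no larger Gaussian width (Sudakov--Fernique). An $m\times m$ standard Gaussian matrix has expected operator norm at most $2\sqrt m$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $2e^{-\Omega(u^2)}$.
\end{itemize}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We reduce the problem to threshold questions about a convex set, construct a prior with high entropy, and convert that entropy into regret. The instances will not depend on the decision-maker's actions, so a bound on the expected regret under the prior is a bound on the worst-case regret. Regret is nonnegative in every period, so unused periods can be ignored.

\textbf{Step 1: threshold questions.} Let $\Delta=\diam(C_0)=\|c'-c''\|$ with $c',c''\in C_0$. The action $(c'-c'')/\Delta$ costs $\Delta/2$ under $c'$ and $-\Delta/2$ under $c''$. Offering it against the action $0$, with $c^\star$ uniform on $\{c',c''\}$, forces regret $\Delta/4$.

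Fix $c_0\in C_0$, and let $M$ be the orthogonal projection of $\conv C_0$ onto $c_0^\perp$. Then $M$ is convex, contains $0$, and has $\rho=\max_{y\in M}\|y\|\le1$. Splitting $G$ along $c_0$ and $c_0^\perp$ gives $w(C_0)\le w(M)+\Delta$. It therefore suffices to force regret $\Omega(w(M)/\ln d)$, and we may assume $w(M)>0$.

If $y\in M$ is the projection of $c\in\conv C_0$, then $c_0+y=c+(1-\ip c{c_0})c_0$ lies in the cone that defines $C_0$. Hence $c(y)=(c_0+y)/\|c_0+y\|$ belongs to $C_0$. For a unit vector $u\perp c_0$ and $|b|\le1$, the \emph{question} $(u,b)$ is the action set $\{0,(u-bc_0)/\sqrt2\}$. Under $c(y)$, its nonzero action costs
\[
\frac{\ip uy-b}{\sqrt2\,\|c_0+y\|}.
\]
Let the expert choose $0$ in a tie. The feedback then reveals exactly whether $\ip uy\ge b$, and a wrong action incurs regret at least $|\ip uy-b|/2$.

\textbf{Step 2: a Gaussian that fits in $M-M$.} Let $D=M-M$, and let $\|\cdot\|_D$ be the norm with unit ball $D$ on the span of $D$. Apply $K$-convexity to a measurable maximizer $y(G)$ of $\ip G\cdot$ over $D$. We obtain a matrix $\Lambda$ with $\tr\Lambda=w(D)=2w(M)$ and $\E\|\Lambda G\|_D^2\le\kappa^2$. By Markov's inequality, $\Lambda G/(2\kappa)\in D$ with probability at least $3/4$.

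In a suitable orthonormal basis $u_1,u_2,\dots$, the vector $\Lambda G/(2\kappa)$ has independent centered Gaussian coordinates. Their standard deviations $s_1\ge s_2\ge\cdots$ are the singular values of $\Lambda/(2\kappa)$, so $\sum_is_i\ge\tr\Lambda/(2\kappa)=w(M)/\kappa$. Let $k$ be the number of indices with $s_i\ge w(M)/(2\kappa d)$. Put $\tau_i=e^{-9}s_i$ for $i\le k$, and $\tau_{k+1}=0$. Then
\begin{equation}\label{eq:tau}
\sum_{i=1}^k\tau_i\ge e^{-9}\,\frac{w(M)}{2\kappa}.
\end{equation}

\textbf{Step 3: the prior.} Let $X$ be $\Lambda G/(2\kappa)$ conditioned on lying in $D$. Write $X=Y-Y'$ with $Y,Y'\in M$ chosen measurably. Use subscripts for coordinates in the basis $(u_i)$, and put $I_i=\lfloor Y_i/\tau_i\rfloor$ and $I_i'=\lfloor Y_i'/\tau_i\rfloor$.

A value of $(I_{\le j},I'_{\le j})$ confines each $X_i$ with $i\le j$ to an interval of length $2\tau_i$. Its probability is thus at most $\frac43\bigl(2e^{-9}/\sqrt{2\pi}\bigr)^j\le e^{-8j}$. Writing $\Ent$ for Shannon entropy in nats, we get $\Ent(I_{\le j})+\Ent(I'_{\le j})\ge8j$. Multiply by $\tau_j-\tau_{j+1}\ge0$ and sum over $j$. After exchanging $Y$ and $Y'$ if necessary,
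\begin{equation}\label{eq:entropy}
\sum_{j=1}^k(\tau_j-\tau_{j+1})\Ent(I_{\le j})\ge4\sum_{i=1}^k\tau_i .
\end{equation}
Nature sets $c^\star=c(Y)$.

\textbf{Step 4: the instances.} There are $k$ phases, and $O_i$ denotes the information revealed in phase $i$. That phase starts with the question $(u_i,b_i)$, where $b_i=\E[Y_i\mid O_{<i}]$. It continues with a binary search for $I_i$, using the multiples of $\tau_i$ in $[-\rho,\rho]$ as thresholds. Thus $O_i=(\mathbf 1\{Y_i\ge b_i\},I_i)$. Since $w(M)\ge\rho/\sqrt{2\pi}$, we have $\rho/\tau_i=\mathcal O(d\ln d)$. All phases together therefore take $\mathcal O(d\ln d)$ periods.

Given $O_{<i}$, the first action of phase $i$ is independent of $Y$. Also, $(Y_i-b_i)_+$ and $(Y_i-b_i)_-$ have the same conditional mean. By Step 1, the expected regret of that action is at least $\frac14\E|Y_i-b_i|$.

Gibbs' inequality against the weights $e^{-|j-\lfloor b_i/\tau_i\rfloor|}$, $j\in\mathbb Z$, gives
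\[
\Ent(O_i\mid O_{<i})\le\ln2+\ln\frac{e+1}{e-1}+\E\bigl|I_i-\lfloor b_i/\tau_i\rfloor\bigr|\le3+\frac{\E|Y_i-b_i|}{\tau_i}.
\]
On the other hand, $O_{\le j}$ determines $I_{\le j}$. The chain rule and Eq.~\eqref{eq:entropy} therefore give
\[
\sum_{i=1}^k\tau_i\Ent(O_i\mid O_{<i})=\sum_{j=1}^k(\tau_j-\tau_{j+1})\Ent(O_{\le j})\ge4\sum_{i=1}^k\tau_i .
\]
Hence $\sum_i\E|Y_i-b_i|\ge\sum_i\tau_i$, and Eq.~\eqref{eq:tau} finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tournament}}]
\textbf{Step 1: the set.} Let
\[
s=\min\Bigl\{\lceil W^2\rceil,\Bigl\lfloor\frac{d-1}2\Bigr\rfloor\Bigr\},\qquad k=\Bigl\lfloor\log_2\frac{d-1}s\Bigr\rfloor,\qquad \rho=\frac W{2\sqrt{sk}} .
\]
Then $W^2/4\le s\le2W^2$ and $k\ge\max\{1,\log_2(d/(6W^2))\}$. It follows that $k=\Omega(\ln(ed/W^2))$ and $\rho\le1$. Choose orthonormal vectors $e_0$ and $e_{a,j}$ for $1\le a\le s$ and $1\le j\le2^k$. Let $M$ be the convex hull of the vectors $(\rho/\sqrt s)\sum_ae_{a,j_a}$, over all choices of $(j_a)$, and put
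\[
C_0=\{(e_0+y)/\|e_0+y\|:\ y\in M\}.
\]
This knowledge set is convex. It is the image of $e_0+M$ under projection onto the unit ball, which is $1$-Lipschitz. Hence $w(C_0)\le w(M)\le\rho\sqrt s\sqrt{2k\ln2}\le W$.

\textbf{Step 2: the instances.} For each $a$, run a knockout tournament with $k$ rounds on the indices $j$. At each node of the bracket, an independent fair coin decides whether the left or the right entrant wins. Let $j_a$ be the champion, and let $c^\star$ correspond to $(j_a)$. Present the matches round by round, a match between $j$ and $j'$ being the action set $\{e_{a,j}/\sqrt2,\,e_{a,j'}/\sqrt2\}$. There are fewer than $d$ matches. The expert chooses the loser, which has cost zero and is optimal. Choosing the champion incurs regret at least $\rho/(2\sqrt s)$.

In a given match of round $i$, the decision-maker chooses the winner with probability $1/2$. That winner becomes champion with probability $2^{-(k-i)}$, independently, because this depends only on the coins of later matches. Round $i$ has $2^{k-i}$ matches. The expected regret is therefore at least
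\[
s\cdot\frac k2\cdot\frac\rho{2\sqrt s}=\frac{W\sqrt k}8 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:line}}]
For every $z$,
\[
\min\{h(z+2),h(z+8)\}-h(z)\le2h'(z+2)_+-8h'(z+8)_- .
\]
Indeed, if $h'(z+8)\le0$, use $h(z+8)-h(z)\le8h'(z+8)$. Otherwise use $h(z+2)-h(z)\le2h'(z+2)$.

For a shift $m$, we have $\E g(z+m)=\E[g(z)\rho_m]$ with $\rho_m=\exp(mz/\sigma^2-m^2/(2\sigma^2))$. Hence
\[
\E\bigl[\min\{h(z+2),h(z+8)\}-h(z)-4h'(z)\bigr]\le\E\bigl[h'(z)_+(2\rho_2-4)+h'(z)_-(4-8\rho_8)\bigr].
\]
Let $U=[-\sigma^2/20,\sigma^2/20]$. For $z\in U$ we have $\rho_2\le e^{0.1}<3/2$ and $\rho_8\ge e^{-0.41}>5/8$, so both coefficients on the right are at most $-1$. For $z\notin U$, both are at most $4+2\rho_2$. Put $a=\min_U|h'|$. Then $|h'(z)|\le a+2L|z|$ for $z\notin U$. The right-hand side is therefore at most
\[
a\Bigl(\E[4+2\rho_2;\,z\notin U]-\mathbb P(z\in U)\Bigr)+2L\,\E\bigl[|z|(4+2\rho_2);\,z\notin U\bigr].
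\]
We have $\mathbb P(z\notin U)\le2e^{-\sigma^2/800}$. The $L^4$ norms of $z$ and of $4+2\rho_2$ are at most $1.32\sigma$ and $7$. By H\"older's inequality, $\E[4+2\rho_2;z\notin U]\le10e^{-\sigma^2/1600}$, so the first term is nonpositive. Likewise, the second term is at most $27L\sigma e^{-\sigma^2/1600}$. For $\sigma\ge400$ we have $27\sigma\le e^{\sigma^2/8000}$, which gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:soft}}]
Assume $\delta\ne0$ and write $\bar c=\bar c(F)$. Decompose $Z=Z_\perp+z\delta$, where $Z_\perp\perp\delta$ and $z\sim N(0,\sigma^2/\|\delta\|^2)$ is independent of $Z_\perp$. For fixed $Z_\perp$, the function
\[
h(u)=V_F(Z_\perp+u\delta)-u\ip\delta{\bar c}
\]
is convex. Its derivative $h'(u)=\ip\delta{y_F(Z_\perp+u\delta)-\bar c}$ is $(1/\lambda)$-Lipschitz. For $m\in\{2,8\}$, the inequality $\chi(r)\le mr$ gives
\[
V_{F^+}(Z)-V_F(Z)\le V_F(Z+m\delta)-m\ip\delta{\bar c}-V_F(Z)=h(z+m)-h(z).
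\]
Apply Lemma~\ref{lem:line} with standard deviation $\sigma/\|\delta\|\ge\sigma$, and then average over $Z_\perp$. The linear term becomes $4\ip\delta{\E y_F(Z)-\bar c}=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sample}}]
The function $z\mapsto\max_{c,c'\in K}\ip z{c-c'}$ is $1$-Lipschitz, and its mean at $Z$ is $2\sigma w(K)$. Also, $(\sum_i\|z_i\|^2)^{1/2}$ is a $1$-Lipschitz function of the sample with mean at most $\sigma\sqrt{Nd}$. Since $W\ge1/3$, Gaussian concentration shows that (a) fails with probability at most $4e^{-\Omega(N)}$.

For (b), let $p$ collect the parameters $(\delta_s,c_s)_{s\le T}$ and $x$ of $F$, the vector $\delta$, and a point $a\in K$. It ranges over a set of radius $\mathcal O(T)$ in dimension $(2T+3)d$. Put
\[
D_p(z)=V_{F+\chi(\ip\delta{\cdot-a})}(z)-V_F(z)\in[-8,2].
\]
Moving $p$ by $\zeta$ within this set changes $F$ by at most $15T\zeta$, and the $\chi$ term by at most $16\zeta$, uniformly on $K$. So for every $z$, $D_p(z)$ changes by at most $46T\zeta$. By strong concavity, $y_F(z)$ moves by at most $\sqrt{30T\zeta/\lambda}\le\sqrt{90T\zeta}$.

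Take a net of mesh $\zeta=\epsilon^2/(10^6T)$. The logarithm of its size is $\mathcal O(dT\ln(dT))$. At each net point, apply Hoeffding's inequality to $D_p$ with tolerance $\epsilon/4$, and to each coordinate of $y_F$ with tolerance $\epsilon/(32\sqrt d)$. Since $d/\epsilon^2=\mathcal O(d^5)$, the stated $N$ makes all these estimates hold with probability at least $1-\beta/2$. In that event, for every $p$,
\[
\avg D_p(z_i)\le\E D_p(Z)+\frac\epsilon2,\qquad \|\hat c-\bar c(F)\|\le\frac\epsilon{16}.
\]
Now take $a=\hat c$. Since $\chi$ is $8$-Lipschitz, Lemma~\ref{lem:soft} gives $\E D_p(Z)\le\epsilon+8\|\hat c-\bar c(F)\|\le3\epsilon/2$. This proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:near}}]
The first inequality holds because convex functions lie above their tangents. The second holds for $t=1$, since $\bar J_1=J_1$ and $\eta_0\le\eta$.

For $t\ge1$, an anchor created in period $t$ has zero tangent at $c_{t+1}$. So $\bar J_{t+1}$ is $J_t^+$ with every penalty replaced by its tangent at $c_{t+1}$. There are at most $T$ penalties, and each has a $1/(8\theta)$-Lipschitz gradient. Hence
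\[
\bar J_{t+1}(y)\le J_t^+(y)+\frac T{16\theta}\|\bar y-c_{t+1}\|^2,
\]
with equality at $y_{t+1}$. Given $y$, let $\alpha=\theta\eta/T\le1$ and $y_\alpha=(1-\alpha)y_{t+1}+\alpha y$. By concavity and the choice of $y_{t+1}$,
\[
\alpha\bigl(\bar J_{t+1}(y)-\bar J_{t+1}(y_{t+1})\bigr)\le\bar J_{t+1}(y_\alpha)-\bar J_{t+1}(y_{t+1})\le\eta_0+\frac{T\alpha^2}{16\theta}=\alpha\Bigl(\frac\eta2+\frac\eta{16}\Bigr).
\]
Since $\bar J_{t+1}(y_{t+1})=J_{t+1}(y_{t+1})$, the claim follows.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:charge}}]
Since $\chi(r)=\phi(r)+r$ and $\xi_t=\avg r_t(y_{t+1}^i)$, we have
\begin{equation}\label{eq:ell}
\ell_t=J_t(y_{t+1})-J_t(y_t)+\avg\chi\bigl(r_t(y_{t+1}^i)\bigr).
\end{equation}
Each penalty has gradient of norm at most $1/2$. Up to an additive constant, $\bar J_t(y)$ therefore equals $\avg[\ip{z_i}{y^i}+F(y^i)]$ for some $F\in\mathfrak F$, in which the unused $\delta_s$ are zero. Its maximizer is $(y_F(z_i))_i$, whose average we call $\hat c$.

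By Lemma~\ref{lem:near} and strong concavity, $\frac\lambda2\avg\|y_t^i-y_F(z_i)\|^2\le\eta$. Hence $\|c_t-\hat c\|\le\sqrt{6\eta}\le\epsilon/8$. We now use, in order, that $J_t\le\bar J_t$ and $\chi$ is $8$-Lipschitz, then Definition~\ref{def:rep}(b), and then Lemma~\ref{lem:near}:
\begin{align*}
\ell_t&\le\max_y\Bigl\{\bar J_t(y)+\avg\chi(\ip{\delta_t}{y^i-\hat c})\Bigr\}+\epsilon-J_t(y_t)\\
&\le\max_y\bar J_t(y)+3\epsilon-J_t(y_t)\le3\epsilon+\eta\le4\epsilon .\qedhere
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:survive}}]
Define
\[
H_t=\frac\lambda2I_d+\sum_{s\in\mathcal S,\ s<t}\frac{\delta_s\delta_s^\top}{8\ell_s},\qquad L_t=\delta_t^\top H_t^{-1}\delta_t .
\]

\textbf{Step 1: $\ell_t\le4L_t$ for $t\in\mathcal S$.} Let $v=c_{t+1}-c_t$. Apply Lemma~\ref{lem:near} at the midpoint of $y_t$ and $y_{t+1}$. By strong concavity and Jensen's inequality,
\[
\tfrac12J_t(y_t)+\tfrac12\bar J_t(y_{t+1})+\tfrac\lambda8\|v\|^2\le J_t(y_t)+\eta .
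\]
That is, $\bar J_t(y_{t+1})\le J_t(y_t)+2\eta-\frac\lambda4\|v\|^2$.

Next, $\bar J_t(y_{t+1})-J_t(y_{t+1})$ is the sum over $s<t$ of the nonnegative terms $p_s(c_{t+1})-p_s(c_t)-\ip{\nabla p_s(c_t)}v$. If $s\in\mathcal S$, both $c_t$ and $c_{t+1}$ lie in the quadratic region of $p_s$, and the term equals $\ip{\delta_s}v^2/(16\ell_s)$. Thus
\[
J_t(y_{t+1})-J_t(y_t)\le2\eta-\tfrac12v^\top H_tv .
\]
By Eq.~\eqref{eq:ell} and $\chi(r)\le2r$,
\[
\ell_t\le2\eta+2\ip{\delta_t}v-\tfrac12v^\top H_tv\le2\eta+2L_t .
\]
Since $\ell_t>\theta\ge4\eta$, we obtain $\ell_t\le4L_t$.

\textbf{Step 2: summation.} For $t\in\mathcal S$, the Sherman--Morrison formula gives
\[
H_t^{-1}-H_{t+1}^{-1}=\frac{H_t^{-1}\delta_t\delta_t^\top H_t^{-1}}{8\ell_t+L_t}.
\]
The map $X\mapsto\tr X^{1/2}$ is concave on positive definite matrices, with gradient $\frac12X^{-1/2}$. Therefore
\[
\tr H_t^{-1/2}-\tr H_{t+1}^{-1/2}\ge\frac{\delta_t^\top H_t^{-3/2}\delta_t}{2(8\ell_t+L_t)}\ge\frac{L_t^{3/2}}{66L_t}=\frac{\sqrt{L_t}}{66}.
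\]
The second inequality uses Step 1 in the denominator. In the numerator it uses Jensen's inequality in an eigenbasis of $H_t$, together with $\|\delta_t\|\le1$. For $t\notin\mathcal S$ we have $H_{t+1}=H_t$. Telescoping gives $\sum_{t\in\mathcal S}\sqrt{L_t}\le66d\sqrt{2/\lambda}$.

By Lemma~\ref{lem:charge} and Step 1, $\ell_t\le4\min\{\epsilon,L_t\}\le4\sqrt{\epsilon L_t}$ for $t\in\mathcal S$. Since $\epsilon/\lambda=W^2/d^2$,
\[
\sum_{t\in\mathcal S}\ell_t\le264\sqrt2\,d\sqrt{\epsilon/\lambda}\le374\,W .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We work in the normalized coordinates and prove Eq.~\eqref{eq:robust}. Fix $c\in K$ and let $y^c=(c,\dots,c)$. Let $\mathcal A=\{t:\ell_t>\theta\}$ be the set of periods that create an anchor. We bound $J_{T+1}(y^c)$ from both sides.

\textbf{Step 1: upper bound.} Lemma~\ref{lem:near} and $\phi(r)\le r$ give $\ell_t-\xi_t\le\eta+\xi_t$ in every period. If $t\in\mathcal A$, this implies $\xi_t>0$. If $t\notin\mathcal A$, we also have $\ell_t-\xi_t\le\theta-\xi_t$, and averaging the two inequalities gives $\ell_t-\xi_t\le\theta$. By Lemma~\ref{lem:near} and Eq.~\eqref{eq:increment},
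\begin{equation}\label{eq:upper}
J_{T+1}(y^c)\le J_1(y_1)+\eta+T\theta+\sum_{t\in\mathcal A}(\ell_t-\xi_t).
\end{equation}

\textbf{Step 2: lower bound.} For $t\in\mathcal A$, put $u=\ip{\delta_t}{c-c_{t+1}}=r_t(c)-\xi_t$. Then $|u|\le|r_t(c)|+\xi_t$. If $t\in\mathcal S$, the final penalty is $p_t(c)=q_{\ell_t}(u)\le|u|/2$. Otherwise the anchor was released outside its quadratic region, so $p_t(c)=\pm u/2-\ell_t\le|u|/2-\ell_t$. Since $\|c\|\le1$, Eq.~\eqref{eq:J} gives
\begin{equation}\label{eq:lower}
J_{T+1}(y^c)\ge\avg\ip{z_i}c-\frac\lambda2+\sum_{t=1}^T\Bigl[\phi(r_t(c))-\frac{|r_t(c)|}2\Bigr]-\sum_{t\in\mathcal A}\frac{\xi_t}2+\sum_{t\in\mathcal A\setminus\mathcal S}\ell_t .
\end{equation}

\textbf{Step 3: conclusion.} By Definition~\ref{def:rep}(a), $J_1(y_1)-\avg\ip{z_i}c\le3\sigma W$. Also, $\phi(r)-|r|/2=\frac12r_+-\frac{15}2r_-$. Combine Eqs.~\eqref{eq:upper} and~\eqref{eq:lower}, and drop the nonpositive term $-\sum_{t\in\mathcal A}\xi_t/2$. With Lemma~\ref{lem:survive},
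\[
\frac12\sum_{t=1}^Tr_t(c)_+-\frac{15}2\sum_{t=1}^Tr_t(c)_-\le3\sigma W+\frac\lambda2+\eta+T\theta+\sum_{t\in\mathcal S}\ell_t\le3\sigma W+377W\le4\sigma W .
\]
Multiplying by $2\Delta$ returns us to the original coordinates and gives Eq.~\eqref{eq:robust}. For $c=c^\star$ the negative parts vanish, and Eq.~\eqref{eq:cut} gives the regret bound.

\textbf{Step 4: running time.} Equip profiles with the Euclidean norm $(\avg\|y^i\|^2)^{1/2}$. Then $K^N$ has diameter at most one. By Definition~\ref{def:rep}(a), $J_1$ and each $J_t^+$ are Lipschitz with constant $L=2\sigma\sqrt d+\lambda+8T$. They are also concave, so projected supergradient ascent reaches accuracy $\eta_0$ in $\mathcal O(L^2/\eta_0^2)$ iterations. This number is polynomial in $d$ and $T$ by Eq.~\eqref{eq:params}. Each iteration uses $N$ projections onto $K$ and $\mathcal O(NTd)$ arithmetic operations.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rank}}]
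(i) Let $K=\{c:\|c\|_F\le1,\ \|c\|_*\le\sqrt r\}$, which contains $C_0$. By duality of the nuclear and operator norms, $w(K)\le2\sqrt{rm}$. Apply Theorem~\ref{thm:main} with $W=2\sqrt{rm}$, $\Delta=2$ and $d=m^2$. A projection onto $K$ reduces to a singular value decomposition and a projection of the vector of singular values.

(ii) Fill the first $r$ rows of $c^\star$ with independent uniform signs divided by $\sqrt{rm}$, and the other rows with zeros. For each of the $rm$ nonzero positions $(i,j)$, offer $\{0,e_ie_j^\top\}$ once. Each of these periods has expected regret $1/(2\sqrt{rm})$.

(iii) Let $g,g'\in\R^m$ be independent standard Gaussian vectors, and put $Y=gg'^\top/4$. Let $v$ be a matrix with $\|v\|_F\le1$ and singular values $s_i$. Then
\[
\E e^{\pm2\ip vY}=\prod_i(1-s_i^2/4)^{-1/2}\le(3/4)^{-1/2}.
\]
Hence $\E e^{2|\ip vY|}\le4$, and so $\E e^{|\ip vY|}\le2$. Since $\E Y=0$, the matrix $Y$ is admissible in Eq.~\eqref{eq:omega}. Finally, $Y/\|Y\|_F\in C_0$, so
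\[
\omega(K)\ge\E\|Y\|_F=\frac{(\E\|g\|)^2}4\ge\frac{(\E\|g\|_1)^2}{4m}=\frac m{2\pi}.\qedhere
\]
\end{proof}

\end{document}
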